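# Online Pricing with Limited Supply and Unknown Time Discounting Valuations: Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Goods that lose value over time are often also scarce. We study a seller who has $k$ units, meets $T$ buyers with independent valuations in $[0,1]$, and observes only whether each posted price is accepted. The valuation distribution and the discounting functions are unknown, and different buyers' discounts differ by at most a known factor $\eta$. Let $\theta=T/k$. We prove that, as $k\to\infty$, the optimal competitive ratio against the ex ante optimal revenue is $\Theta(1/\kappa)$, where
$$\kappa=(1+\ln\eta)\Big(1+\frac{\ln\theta}{\ln\eta+\ln(e+\ln\theta)}\Big).$$
Our mechanism attains this order at every supply level with additive loss $O(\log^4T)$. For fixed $\eta$ and $\theta\to\infty$, the optimal ratio is $(1+o(1))/\kappa$. When all buyers share one discounting function, a second mechanism attains, for every distribution, the best ratio available to a seller who knows that distribution. Its additive loss is $O(T^{3/4}\sqrt{\log T})$, and the exponent $3/4$ cannot be improved.

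## 1 Introduction

Advertising space, data licences and seasonal products become less valuable as they age, at a rate that the seller rarely knows. Mao et al. [2018] formalized posted pricing with such unknown time discounting valuations. They assumed unlimited supply and, under further conditions on the valuations, obtained a competitive ratio of order $1/\eta$, where $\eta$ bounds the disagreement between buyers' discounts. When supply is limited, every sale also has an opportunity cost, and this cost depends on the part of the discounting function that has not yet been seen.

In this paper, we determine how much revenue can be guaranteed with limited supply. There are three challenges. The first is rationing. If valuations are about to collapse, the seller should sell quickly. If they will last, she should wait for rare buyers with high valuations. The second is confounding. The right rationing depends on the shape of the valuation distribution, which must be learned from rejections that the discount could equally have caused. The third is heterogeneity. Buyer-specific discounts can raise valuations by a factor $\eta$ at any moment, after the stock has been sold at lower prices.

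Our main idea is that discounting provides a forecast. Apart from the factor $\eta$, high valuations are no more frequent in the future than they are today. A $1/N$ fraction of the supply, sold to today's best buyers, therefore secures about a $1/N$ fraction of the optimal revenue of a period $N$ times longer. Booking limits cover the remaining factor $\eta$. To remove the confounding, we measure the discount by posting uniformly random prices.

Our contributions are as follows, with $\theta$ and $\kappa$ as in the abstract.

- We design a mechanism that earns $\Omega(1/\kappa)$ of the ex ante optimal revenue minus $O(\log^4T)$, for all $k$, $T$ and known $\eta$ (Theorem 3.4). A matching impossibility result holds as $k\to\infty$ (Theorem 4.1). For fixed $\eta$ and $\theta\to\infty$, the leading constants match as well:
$$\text{optimal ratio}=(1+o(1))\,\frac{\ln\ln\theta}{(1+\ln\eta)\ln\theta}.$$
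- For a common discounting function, we characterize the optimal ratio of each distribution, and attain it without knowing the distribution (Theorem 3.1). The additive loss is $O(T^{3/4}\sqrt{\log T})$, which is $o(k)$ when $k\gg T^{3/4}\sqrt{\log T}$.
- We show that this guarantee requires additive loss $\Omega(T^{3/4})$ already for $k=T/2$ (Theorem 4.2). Without discounting, the corresponding exponent is $2/3$.

## 2 Preliminaries

A seller holds $k$ identical units and meets one buyer in each slot $t\in\{1,\dots,T\}$, where $1\le k\le T$ and $T\ge2$. She posts a price or makes no offer. The buyer accepts if the price is at most his valuation
$$v_t=\xi_tu_t\in[0,1].$$
The variables $u_t\ge0$ are independent, and $G_t(p)=\Pr[u_t\ge p]$ is non-increasing in $t$ for every $p$. The factors $\xi_t\in[1,\eta]$ are arbitrary and fixed in advance. The seller knows $k$, $T$ and $\eta$, and observes only acceptances. We write $\mathrm{Rev}$ for her expected revenue and $D_t(p)=\Pr[v_t\ge p]$.

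In a *product instance*, $u_t=d_tz_t$, where the $z_t\in[0,1]$ are i.i.d. with distribution $F$ and $1\ge d_1\ge\dots\ge d_T\ge0$. This is the model of Mao et al. [2018], normalized and without their floor on valuations: $d$ is the smallest discounting function, and $\xi_t$ is buyer $t$'s deviation from it. We allow $d_t=0$ for convenience. Replacing $0$ by $1/T$ changes any revenue by at most $1$.

For a set $W$ of slots, the *ex ante optimal revenue* is
$$\mathrm{OPT}(W)=\sup\Big\{\sum_{t\in W}\mathbb E[p_tD_t(p_t)]:\ \sum_{t\in W}\mathbb E[D_t(p_t)]\le k\Big\},$$
where the supremum is over random prices, and making no offer counts as a price above $1$. We write $\mathrm{OPT}$ when $W$ is the whole horizon. It bounds the revenue of every posted-price mechanism, including one that knows all $G_t$ and $\xi_t$. It is subadditive in $W$. Separating prices below and above any $\lambda\ge0$ gives
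$$\mathrm{OPT}(W)\le\lambda k+\sum_{t\in W}\sup_{p\ge\lambda}pD_t(p).\tag{1}$$

The *optimal competitive ratio* $c^*(\theta,\eta)$ is the supremum of all $c$ for which some mechanisms guarantee $\mathrm{Rev}\ge c\,\mathrm{OPT}-o(k)$ on all instances, as $k\to\infty$ with $T=\lfloor\theta k\rfloor$.

## 3 Online Pricing Mechanism Design

We first treat a common discounting function, where an exact answer is possible for each distribution. We then turn to the general model.

### 3.1 A Simple Case: A Common Discounting Function

Let $v_t=d_tz_t$, with $D(p)=\Pr[z_t\ge p]$ and $\mu=\mathbb E z_t>0$. Define
$$R(q)=\sup\{\mathbb E[pD(p)]:\mathbb E[D(p)]\le q\},\qquad \Phi(h)=hR(\min\{1,k/h\}).$$
Both functions are concave and non-decreasing, and $\Phi(h)/h$ is non-increasing. The *deadline instance* $h$ has $d_t=1$ for $t\le h$ and $d_t=0$ afterwards. Its optimal revenue is $\Phi(h)$.

A *plan* is a vector $(q_t)\in[0,1]^T$ with $\sum_tq_t\le k$. Let
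$$c(F)=\max_{\text{plans}}\ \min_{1\le h\le T}\ \frac{\sum_{t\le h}R(q_t)}{\Phi(h)}.\tag{2}$$

Our mechanism uses an accuracy $\varepsilon=1/\lceil T^{1/4}/\sqrt{\ln T}\rceil$, the grid $\mathcal Q=\{0,\varepsilon,\dots,1\}$, and batches of $n=\varepsilon^{-2}\lceil2\ln T\rceil$ slots. It has three subroutines.

- **Mean** posts independent uniform prices in $[0,1]$ for one batch and returns the fraction sold.
- **Offer**$(p,q)$ posts $p$ for one batch, withdraws the offer after $qn$ sales, and returns the fraction sold.
- **Search**$(q)$ bisects the price grid $\{0,\varepsilon,\dots,1+\varepsilon\}$, starting from its two ends. A midpoint $p$ becomes the lower end if Offer$(p,q)\ge q-\varepsilon$, and the upper end otherwise. When the ends are adjacent, it returns the lower one.

**Algorithm 1: Calibrate-and-Plan**

1. For each $q\in\mathcal Q\setminus\{0\}$, repeat the calls $x\leftarrow$ Mean, $p\leftarrow$ Search$(q)$, $x'\leftarrow$ Mean until $x-x'\le3\varepsilon$. Set $\hat r(q)=qp/(x+\varepsilon)$. Also set $\hat r(0)=0$.
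2. Let $\hat R(q)=\max\{\mathbb E\hat r(Q):\mathbb EQ\le q\}$ over $\mathcal Q$-valued random variables $Q$. Define $\hat\Phi$ from $\hat R$, and compute an optimal plan $(q_t)$ in (2) for $\hat R,\hat\Phi$. (If $\hat R\equiv0$, take any plan.)
3. Cut the remaining slots into at most $1/\varepsilon$ blocks of length at most $\lceil\varepsilon T\rceil$. In a block where the plan has average $\bar q$, take a two-valued $Q$ attaining $\hat R(\bar q)$. Split the block into two *runs*, one per value, with lengths proportional to the probabilities and rounded down.
4. In a run with value $Q$, put $q=Q-2\varepsilon$. If $q\le3\varepsilon$, make no offers. Otherwise set $p\leftarrow$ Search$(q)$ and repeat Offer$(p,q)$, lowering $p$ by $\varepsilon$ whenever the result is below $q-3\varepsilon$.

A batch that does not fit in its run is skipped. The mechanism stops when the supply is exhausted.

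**Theorem 3.1.** *(a) For every $F$ and every common discounting function, Algorithm 1 has*
$$\mathrm{Rev}\ge c(F)\,\mathrm{OPT}-O\big(T^{3/4}\sqrt{\ln T}\big).$$
*(b) If a mechanism, possibly knowing $F$, has $\mathrm{Rev}\ge c\,\mathrm{OPT}-\mathcal E$ on all deadline instances, where $\mathcal E\ge0$, then $c\le c(F)+\mathcal E/(kR(1))$.*

We analyze the algorithm without its stopping rule and account for that rule at the end. Call an execution *clean* if, in each batch, the fraction of buyers whose valuation reaches their assigned price is within $\varepsilon$ of its conditional mean. This fraction includes buyers who come after an offer is withdrawn. By Hoeffding's inequality, the execution is clean with probability at least $1-2T^{-3}$.

Let $\mu_t=d_t\mu$, which is the sale probability of a uniform price in slot $t$. Let $P(q)=\max\{p\in[0,1]:D(p)\ge q\}$. Put $r(q)=qP(q)/\mu$ for $q\ge0$, and $r(q)=0$ for $q<0$. Markov's inequality gives $r\le1$. For $q>0$, we have $D_t(p)\ge q$ exactly when $p\le d_tP(q)$.

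**Lemma 3.2.** *In a clean execution, Step 1 lasts $t_0=O(\varepsilon^{-3}\ln^2T)$ slots. If $t_0<T$ and $\mu_*:=\mu_{t_0+1}>0$, then*
$$\hat r(q)\le r(q-2\varepsilon)+2\varepsilon/\mu_*\quad(q\in\mathcal Q),\qquad |\hat R-R/\mu|\le\delta:=7\varepsilon/\mu_*.$$

*Proof.* Each rejected attempt witnesses a drop of more than $\varepsilon$ in $\mu_t$. There are thus at most $2/\varepsilon$ attempts, each of $O(\ln T)$ batches.

Suppose Search$(q)$ runs in slots $a,\dots,b$ and returns $p$. A price at most $d_bP(q)$ never becomes the upper end. A price that becomes the lower end has sale probability at least $q-2\varepsilon$ in slot $a$. Hence
$$p\ge d_bP(q)-\varepsilon,\qquad\text{and}\qquad p\le d_aP(q-2\varepsilon)\ \text{ if }q>2\varepsilon.\tag{3}$$
In an accepted attempt, put $M=x+\varepsilon\ge\mu_*$. Then $\mu_t\in[M-5\varepsilon,M]$ throughout the search, so (3) gives
$$Mr(q)-6\varepsilon\le qp\le Mr(q-2\varepsilon)+2\varepsilon.$$
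Dividing by $M$ proves the first bound, and also $\hat r(q)\ge r(q)-6\varepsilon/\mu_*$.

Offering $P(q)$ with a suitable probability shows $r(q)\le R(q)/\mu$. By concavity and monotonicity of $R$, we get $\hat R\le R/\mu+\delta$. Conversely, for any price $p$, round $D(p)$ down to $q\in\mathcal Q$. Then $pD(p)/\mu\le r(q)+\varepsilon/\mu\le\hat r(q)+\delta$. Taking expectations gives $R/\mu\le\hat R+\delta$. ∎

*Proof of Theorem 3.1.* (a) Fix a clean execution. If the condition of Lemma 3.2 fails, then $\mathrm{OPT}\le t_0$ and there is nothing to prove. Otherwise, note that $\mu_*\hat r\le3$.

*The plan is good.* Write $c=c(F)\le1$. An optimal plan $(q^*_t)$ for $R$ satisfies $\sum_{t\le h}\hat R(q_t^*)\ge c\hat\Phi(h)-2\delta h$. Since $h/\hat\Phi(h)\le T/\hat\Phi(T)$, the computed plan has ratio at least $c-2\delta T/\hat\Phi(T)$. Therefore
$$\sum_{t\le h}\hat R(q_t)\ge c\,\Phi(h)/\mu-3\delta T\quad\text{for all }h.$$
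This also holds if $\hat R\equiv0$. Put $\mu'_t=\min\{\mu_t,\mu_*\}$ and $\mu'_{T+1}=0$. Summation by parts gives $\mathrm{OPT}\le t_0+\sum_h(\mu'_h-\mu'_{h+1})\Phi(h)/\mu$. Weighting the last display by $\mu'_h-\mu'_{h+1}$ and summing yields
$$\sum_{t>t_0}\mu_t\hat R(q_t)\ge c\,\mathrm{OPT}-4t_0-21\varepsilon T.\tag{4}$$

*The plan is implemented.* Consider a run in slots $a,\dots,b$ with $q>3\varepsilon$. The price is lowered after slot $t$ only if $p>d_tP(q-2\varepsilon)$. By (3), this happens at most $1+(d_a-d_b)/\varepsilon$ times, and $p\ge d_tP(q)-\varepsilon$ holds in every slot after the search.

Every other batch after the search sells at least $(q-3\varepsilon)n$ units. Its revenue is therefore at least the sum, over its slots, of
$$\mu_tr(q)-4\varepsilon\ \ge\ \mu_t\hat r(Q)-6\varepsilon.$$
The right side is negative in runs with $q\le3\varepsilon$. Searches, batches followed by a markdown, skipped batches and rounding occupy $O(\varepsilon^{-3}\ln^2T)$ slots in total.

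By concavity, replacing the plan in a block by its two runs loses nothing, apart from rounding, if $\mu_t$ is constant on the block. The variation of $\mu_t$ costs at most $\mu_*\lceil\varepsilon T\rceil\max\hat r\le3\lceil\varepsilon T\rceil$ over all blocks.

Finally, Step 4 sells at most $\sum_tq_t\le k$ units and Step 1 at most $t_0$. The stopping rule thus costs at most $t_0$. Together with (4), the total loss is $O(\varepsilon T+\varepsilon^{-3}\ln^2T)$, as claimed.

(b) Let $q_t$ be the probability of a sale in slot $t$ when $d\equiv1$. This is a plan, and the expected revenue in slot $t$ is at most $R(q_t)$. On deadline instance $h$ the mechanism behaves identically through slot $h$, and earns nothing later. Hence $\sum_{t\le h}R(q_t)\ge c\Phi(h)-\mathcal E$ for all $h$. Replace $q_1,\dots,q_k$ by their average. As $\Phi$ is linear on $[0,k]$, the new plan has ratio at least $c-\mathcal E/\Phi(k)$. ∎

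The ratio $c(F)$ can be much larger than its worst case.

**Corollary 3.3.** *If $F$ has a monotone hazard rate, that is, $D$ is log-concave, then $c(F)\ge1/(3+\ln(1+\ln\theta))$.*

*Proof.* Let $\Delta_t=\Phi(t)-\Phi(t-1)$. Take $q_t=c$ for $t\le k$, and $q_t=ck\Delta_t/\Phi(t)$ for $t>k$, where $c\le 1$. Concavity gives $R(q_t)\ge c\Delta_t$, and $\sum_tq_t\le ck\big(1+\ln(\Phi(T)/\Phi(k))\big)$.

Put $p_0=P(1/e)$. Then $\Phi(k)\ge kp_0/e$, and log-concavity gives $D(p)\le e^{1-p/p_0}$ for $p\ge p_0$. Applying (1) with $\lambda=p_0(1+\ln\theta)$ gives $\Phi(T)\le2\lambda k$. So $(q_t)$ is a plan for the stated $c$. ∎

### 3.2 General Case: Buyer-Specific Discounting

In the general model there is no fixed distribution to learn. Our second mechanism divides time into geometrically growing windows. It *paces* most of them, selling a small quota at the best price it can find. It *books* a few random windows, selling above a floor that rises with each sale. The revenue of the preceding window determines the initial floor.

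**Parameters.** Fix $\gamma\le1/20$ with $1/\gamma$ an integer, and put $s=\gamma^{-2}$ and $B=6s$. Choose a multiple $N\ge B/\gamma$ of $B$ and an integer $\tau\ge2$. Set
$$\Gamma=\eta\Big(1+\frac\tau N\Big)\frac{1+\gamma}{1-4\gamma},\qquad H=1+\ln\Gamma,\qquad n_0=N/B.$$
The choice is *admissible* if $\tau^{N-1}\ge2NH\theta$.

We may assume $k\ge sNH/\gamma$, since otherwise $\mathrm{OPT}/(NH)\le s/\gamma$ and the guarantee below is trivial. Let $m$ be the largest multiple of $s$ that is at most $(1-\gamma)k/(NH)$, and put $b=mn_0$. Then $m\ge(1-2\gamma)k/(NH)$. The windows $W_0,\dots,W_{N-1}$ are consecutive, with $|W_j|=m\tau^j$, and are truncated at $T$. Admissibility ensures that they cover the horizon.

**The learner.** Let $\mathcal P=\{1,(1+\gamma)^{-1},(1+\gamma)^{-2},\dots\}$, ending at its first element that is at most $1/T$. Let $K=|\mathcal P|$. We use a variant of Exp3.S [Auer et al., 2002], which we call Tracker.

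Put a prior on sequences $(p_t)$ in $\mathcal P$. The first entry is uniform. Each later entry repeats the previous one with probability $1-1/T$, and is otherwise redrawn uniformly. In round $t$, weigh each sequence by its prior times $\prod_{t'<t}(1+x_{t'}(p_{t'}))$, and let $w_t$ be the normalized marginal of its $t$-th entry. Tracker draws $\hat p_t$ from $\pi_t=(1-\gamma)w_t+\gamma/K$, receives a reward $g_t(\hat p_t)\in[0,1]$, and sets
$$x_t(p)=\frac{\gamma^2g_t(p)\mathbf 1\{\hat p_t=p\}}{K\pi_t(p)}\in[0,\gamma].$$
Define
$$S=\lceil\log_2T\rceil,\qquad \Lambda_0=K\gamma^{-2}\big((S+1)\ln(KT)+\ln(e/\gamma)\big),\qquad \Lambda=s\Lambda_0+1=O_\gamma(\ln^3T).$$

**Algorithm 2: Pace-and-Book**

Draw $J$ uniformly from $\{0,\dots,n_0-1\}$. Start a fresh Tracker in each window $W_j$.

- *Pacing, if $j\not\equiv J\pmod{n_0}$.* Split $W_j$ into batches of $s\tau^j$ slots, each forming one round. Post Tracker's price until $s$ units are sold or the batch ends. The reward is the batch revenue divided by $s$. Let $X_j$ be the window's revenue.
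- *Booking, if $j\equiv J\pmod{n_0}$.* Each slot is one round, and its reward is its revenue. Start with the floor $Z=(X_{j-1}+\Lambda)/m$. Post the larger of Tracker's price and the floor. Multiply the floor by $1+1/b$ after each sale, and stop offering in this window once it reaches $\Gamma Z$. For $j=0$, use the floor $0$ and never stop.

The window before a booked one is always paced. A paced window, and $W_0$ in either mode, sells at most $m$ units. Any other booked window sells at most $(b+1)\ln\Gamma+1$. Total sales are therefore at most $NmH+BH\le k$.

**Theorem 3.4.** *For admissible parameters and every instance, Algorithm 2 has*
$$\mathrm{Rev}\ge\frac{1-8\gamma}{NH}\,\mathrm{OPT}-O_\gamma(\ln^4T).\tag{5}$$
*In particular, with suitable parameters:*

*(a) $\mathrm{Rev}\ge\mathrm{OPT}/(C\kappa)-C\ln^4T$ for all $k,T,\eta$, where $C$ is an absolute constant.*

*(b) For fixed $\eta$ and $\zeta>0$, and all sufficiently large $\theta$, $\mathrm{Rev}\ge(1-\zeta)\mathrm{OPT}/\kappa-O_\zeta(\ln^4T)$.*

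### 3.3 Theoretical Analysis of Pace-and-Book

The analysis rests on three properties, which we call *robust tracking*, *reliable forecast* and *revenue above the floor*. Throughout, $Y_j=\mathrm{OPT}(W_j)$ and $y_j=Y_j/k$.

#### Robust Tracking

**Lemma 3.5.** *Run Tracker for at most $T$ rounds. Suppose that, given the past, $g_t$ is independent of $\hat p_t$ and has conditional mean $\bar g_t$. For each fixed sequence $(p_t)$ with at most $S$ changes, with probability at least $1-\gamma$,*
$$\sum_tg_t(\hat p_t)\ge(1-2\gamma)\sum_t\bar g_t(p_t)-\Lambda_0.$$

*Proof.* In round $t$ the total weight is multiplied by
$$1+\sum_pw_t(p)x_t(p)\le\exp\Big(\frac{\gamma^2g_t(\hat p_t)}{K(1-\gamma)}\Big).$$
It starts at $1$ and ends at no less than $e^{-1}(KT)^{-S-1}\prod_t(1+x_t(p_t))$.

On $[0,\gamma]$ we have $1/(1+x)\le1-x/(1+\gamma)$. Also, $x_t(p_t)$ has conditional mean $\gamma^2\bar g_t(p_t)/K$. So the running product of
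$$\exp\Big(\frac{\gamma^2\bar g_t(p_t)}{K(1+\gamma)}\Big)\Big/\big(1+x_t(p_t)\big)$$
is a supermartingale. By Markov's inequality, it ends below $1/\gamma$ with probability at least $1-\gamma$. Take logarithms, combine the bounds, and use $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. ∎

#### Reliable Forecast

The revenue from pacing one window bounds the optimal revenue of the next, much longer, window.

**Lemma 3.6.** *Let $j\ge1$, let $W_j$ be non-empty, and suppose $W_{j-1}$ is paced. With probability at least $1-\gamma$, the number $Z=(X_{j-1}+\Lambda)/m$ satisfies $y_j\le\Gamma Z$.*

*Proof.* Let $G$ be the function $G_t$ at the last slot of $W_{j-1}$, and put
$$A=m\max_{p\in\mathcal P}\,p\min\{1,\tau^{j-1}G(p)\}.$$
Let $p$ attain the maximum. Every slot of $W_{j-1}$ has $D_t(p)\ge G(p)$. The number of buyers in a batch who would accept $p$ therefore dominates a binomial variable $U$ with mean $\nu=(1-\gamma)s\min\{1,\tau^{j-1}G(p)\}$.

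Since $(U-s)_+\le(U-\nu)^2/(4(s-\nu))$ and $s-\nu\ge1/\gamma$, we get $\mathbb E\min\{s,U\}\ge(1-\gamma)\nu$. There are $m/s$ batches, so the fixed price $p$ earns at least $(1-2\gamma)A$ in expectation. Lemma 3.5 now gives, with probability at least $1-\gamma$,
$$mZ\ge(1-4\gamma)(A+1).\tag{6}$$

Next take $t\in W_j$ and a price $p\in[\eta/T,1]$. Let $p'$ be the largest grid price at most $p/\eta$. Then $p\le(1+\gamma)\eta p'$ and $D_t(p)\le G(p')$. By the definition of $A$, either $p'G(p')\le A\tau^{1-j}/m$ or $p'\le A/m$. In both cases,
$$pD_t(p)\le(1+\gamma)\eta\,\frac Am\big(\tau^{1-j}+D_t(p)\big).$$
Prices below $\eta/T$ contribute at most $\eta$ in total. Summing over $W_j$, with at most $k$ expected sales, gives
$$Y_j\le(1+\gamma)\eta\,\frac Am\,(m\tau+k)+\eta.$$
As $m\le k/N$, this implies $y_j\le(1+\gamma)\eta(1+\tau/N)(A+1)/m$. Now apply (6). ∎

#### Revenue above the Floor

**Lemma 3.7.** *Put $y'=(1-3\gamma)y_j$, and suppose $y'\ge1/T$. There is a sequence $(p_t)_{t\in W_j}$ of grid prices, all at least $y'$ and with at most $S$ changes, such that*
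$$\sum_{t\in W_j}p_tD_t(p_t)\ge\frac{\gamma^2Y_j}{5H}-1.$$

*Proof.* Let $\lambda=(1-\gamma)y_j$ and $\rho_t=\sup_{p\ge\lambda}pD_t(p)$. By (1), $\sum_{t\in W_j}\rho_t\ge\gamma Y_j$.

Put slot $t$ in class $a$ if $(1+\gamma)^a\le\xi_t<(1+\gamma)^{a+1}$. There are at most $2H/\gamma$ classes, so some class $a$ has $\sum\rho_t\ge\gamma^2Y_j/(2H)$. For this $a$ and every $t\in W_j$, define
$$f_t=\max_{p\in\mathcal P,\ p\ge y'}p\,G_t\big((1+\gamma)^{-a}p\big).$$
This sequence is non-increasing.

Given $p\in[\lambda,1]$, let $p'$ be the largest grid price at most $p/(1+\gamma)$. It exists, and $p'\ge p/(1+\gamma)^2\ge y'$. In class $a$ we have $D_t(p)\le G_t((1+\gamma)^{-a}p')$. Hence $\rho_t\le(1+\gamma)^2f_t$ on that class.

For $0\le i<S$, the slots with $f_t\in(2^{-i-1},2^{-i}]$ form an interval. On each such interval, use the price that attains $f_t$ at its last slot. In a slot of class $a$, this price earns at least $f_t/2$. The remaining slots have $f_t\le1/T$, and there we use price $1$. The total is at least $\gamma^2Y_j/(4(1+\gamma)^2H)-1$. ∎

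*Proof of Theorem 3.4.* Let $V_j$ be the revenue from booking $W_j$ after pacing $W_{j-1}$, and put $X_{-1}=0$. The law of a paced window's revenue does not depend on $J$, and $1/n_0\le\gamma$. Therefore
$$\mathrm{Rev}\ge(1-\gamma)\sum_j\mathbb E\big[X_{j-1}+V_j/n_0\big],$$
where the sum is over the $O(\ln T)$ non-empty windows.

Fix $j$ and put $y'=(1-3\gamma)y_j$. We claim that, with probability at least $1-2\gamma$,
$$X_{j-1}+V_j/n_0\ge my'-\Lambda.\tag{7}$$
This is trivial if $y'<1/T$. Otherwise assume the event of Lemma 3.6 when $j\ge1$, and distinguish two cases.

*The floor is at least $y'$ at some time.* Then $j\ge1$. After $i$ sales the floor is $Z(1+1/b)^i$, and these sales have earned at least $b\big(Z(1+1/b)^i-Z\big)$. So $V_j\ge b(y'-Z)$. Since $b=mn_0$ and $X_{j-1}=mZ-\Lambda$, inequality (7) follows.

*The floor stays below $y'$.* Booking then never stops, because $y'\le\Gamma Z$ when $j\ge1$. The floor also never alters a price of the sequence in Lemma 3.7. Outside the failure event of Lemma 3.5 for that sequence,
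$$V_j\ge\frac{\gamma^2Y_j}{6H}-\Lambda.$$
Since $1/n_0=6/(\gamma^2N)$, we get $V_j/n_0\ge Y_j/(NH)-\Lambda\ge my'-\Lambda$.

This proves (7). Take expectations, and use $m\ge(1-2\gamma)k/(NH)$ and $\sum_jY_j\ge\mathrm{OPT}$, to obtain (5).

For (a), take $\gamma=1/20$ and $\tau=\lceil\eta\rceil N$. Then $H\le3(1+\ln\eta)$ and $2NH\le\tau^2$. So the choice is admissible once $(N-3)\ln(\eta N)\ge\ln\theta$. Put $\beta=\ln\eta+\ln(e+\ln\theta)$, and let $N$ be a sufficiently large constant times $1+\ln\theta/\beta$, rounded up to a multiple of $B$. Either $\ln\eta\ge\beta/2$, or $\beta<2\ln(e+\ln\theta)$ and $N\ge\sqrt{e+\ln\theta}$. In both cases $\ln(\eta N)\ge\beta/4$. The choice is thus admissible, and $NH=O(\kappa)$.

For (b), fix a small $\gamma$, take $\tau=\lceil\gamma N\rceil$, and let $N$ be the least admissible value. As $\theta\to\infty$, we have $N=(1+o(1))\ln\theta/\ln\ln\theta$ and $H=1+\ln\eta+O(\gamma)$. ∎

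## 4 Impossibility Results

### 4.1 The Competitive Ratio

**Theorem 4.1.** *For all $\theta,\eta\ge1$, we have $c^*(\theta,\eta)=\Theta(1/\kappa)$, with absolute constants. For fixed $\eta$ and $\theta\to\infty$, we have $c^*(\theta,\eta)=(1+o(1))/\kappa$. The upper bounds on $c^*$ hold on product instances, even if the seller knows $F$ and learns each valuation after making her offer.*

*Proof.* Theorem 3.4 gives achievability. Suppose that a mechanism guarantees $c\,\mathrm{OPT}-o(k)$.

First let $z_t=1/\eta$ and end all demand after slot $k$. Draw the $\xi_t$ independently with $\Pr[\xi_t\ge x]=1/x$ on $[1,\eta]$. Each offer earns at most $1/\eta$ in expectation, while $\mathbb E\,\mathrm{OPT}=k(1+\ln\eta)/\eta$. Hence
$$c\le1/(1+\ln\eta).\tag{8}$$

For the main construction, fix integers $J\ge2$ and $n\ge1$, and put
$$a=\lceil J\ln\eta\rceil,\qquad M=n(a+1),\qquad \sigma=\lceil J\eta(JM+1)\rceil.$$
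Let $z$ take the values $z^{(j)}=(J\eta)^{j-n}$ for $0\le j<n$, with $\Pr[z\ge z^{(j)}]=\sigma^{-j}$. Phase $j$ consists of $a+1$ stages of $k\sigma^j$ slots each. In these stages $\xi$ equals $1,\eta^{1/a},\dots,\eta$ in turn, and $\xi=1$ if $a=0$. All $M$ stages fit in the horizon if $\sigma^n\le\theta$.

Number the stages $1,\dots,M$. For stage $i$ in phase $j$, let $y_i=\xi z^{(j)}$. The ratio $y_{i+1}/y_i$ is $\eta^{1/a}$ within a phase and $J$ between phases. Instance $i$ has $d_t=1$ through stage $i$ and $d_t=0$ afterwards. Its optimal revenue is at least $ky_i$.

Let $X_i$ and $S_i$ be the expected revenue and sales in stage $i$ of instance $M$. Bounding the payment of a buyer above $y_i$ by his valuation gives
$$X_i\le y_iS_i+ky_i\sum_{r\ge1}(J\eta/\sigma)^r\le y_i\Big(S_i+\frac k{JM}\Big).$$
Thus $\sum_iX_i/y_i\le k(1+1/J)$.

The guarantee on instance $i$ gives $X_1+\dots+X_i\ge cky_i-o(k)$. Multiply by $1/y_i-1/y_{i+1}$, where $y_{M+1}=\infty$, and sum. Letting $k\to\infty$,
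$$1+\frac1J\ge c\sum_i\Big(1-\frac{y_i}{y_{i+1}}\Big)\ge cn\Big(1-\frac1J\Big)(1+\ln\eta).\tag{9}$$
The last step uses $1-e^{-x}\ge x(1-x)$ with $x=(\ln\eta)/a\le1/J$ when $a>0$.

For fixed $J$ and $\eta$, we have $\ln\sigma=\ln n+O(1)$. We may therefore take $n=(1-o(1))\ln\theta/\ln\ln\theta$. Letting $J$ grow in (9) proves the sharp bound.

For the uniform bound take $J=2$, so that $\sigma\le11\eta^2n$. With $\beta=\ln\eta+\ln(e+\ln\theta)$, the choice $n=\lfloor\ln\theta/(4\beta)\rfloor$ fits whenever it is positive. Then (9) gives $c=O(1/\kappa)$. If this $n$ is zero, use (8). ∎

### 4.2 The Additive Loss

**Theorem 4.2.** *Let $T=2k$. If a mechanism that does not know $F$ has $\mathrm{Rev}\ge c(F)\,\mathrm{OPT}-\mathcal E$ for every $F$ and every deadline instance, then $\mathcal E=\Omega(k^{3/4})$.*

*Proof.* We hide a slightly better price that is useful only in the second half of the horizon. Its presence changes how much must be sold in the first half, where looking for it is expensive. Scale valuations to $[0,48]$, let $k$ be large, and put $\varepsilon=k^{-1/4}$.

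*The distributions.* Let $p_1=(15+8\varepsilon)/(3/4+\varepsilon)$, and define $F_0$ by its sale probabilities:

| $p$ | $[0,16]$ | $(16,p_1]$ | $(p_1,20]$ | $(20,24]$ | $(24,48]$ |
|---|---|---|---|---|---|
| $D_0(p)$ | $1$ | $3/4+\varepsilon$ | $3/4$ | $1/2$ | $3/(p-18)$ |

The curve $R_0$ interpolates the points $(0,0)$, $(0.1,4.8)$, $(1/2,12)$, $(3/4,15)$, $(3/4+\varepsilon,15+8\varepsilon)$ and $(1,16)$. Its three middle pieces are $3+18q$, $6+12q$ and $9+8q$. Its last piece has slope at most $4$.

Take $\lfloor2/\varepsilon\rfloor$ disjoint intervals $I_j=(a_j-\varepsilon,a_j]\subset[28,30]$. Define $F_j$ by $D_j=D_0(a_j-\varepsilon)$ on $I_j$, and $D_j=D_0$ elsewhere. Then $0\le D_j-D_0\le0.03\varepsilon$.

The price $a_j$ has a sale probability $q\in[1/4,3/10]$ and revenue $3+18q+\varepsilon q$. Consequently $R_j=R_0$ on $[1/2,1]$. Mixing $a_j$ with the price $48$ or $24$ gives the lower bound in
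$$\varepsilon/50\le R_j(q)-(3+18q)\le\varepsilon\qquad\text{for }q\in[0.14,0.48].$$
All these distributions have the same $\Phi$, with $\Phi(k)=16k$ and $\Phi(2k)=24k$. The increments $\Delta_t=\Phi(t)-\Phi(t-1)$ lie in $[6,12.2]$ for $t>k$.

*Their plans.* For $c=15/16+x$ with $0\le x\le\varepsilon/2$, define $q_t$ by $R_i(q_t)=c\Delta_t$. Then $q_t=3/4+2x$ for $t\le k$, and $q_t\in[0.14,0.48]$ for $t>k$. Summing,
$$\sum_tq_t=k+k(44x-\bar e)/18,$$
where $\bar e=0$ for $F_0$, and $\bar e\in[\varepsilon/50,\varepsilon]$ for $F_j$ with $j\ge1$. By continuity, the sum equals $k$ at some $c_i$, with $c_0=15/16$ and $c_j\ge15/16+\varepsilon/2200$. Fix these plans. They show $c(F_i)\ge c_i$.

*The first half must follow the plan.* Run the mechanism on $F_i$ with $d\equiv1$. Let $r_t$ and $s_t$ be its expected revenue and sales in slot $t$. Choose supergradients $\lambda_t$ of $R_i$ at $q_t$ that are non-decreasing in $t$ and equal $8$ for $t\le k$. The slacks
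$$\sigma_t=c_i\Delta_t+\lambda_t(s_t-q_t)-r_t$$
are non-negative. By the guarantee, every prefix sum of $c_i\Delta_t-r_t$ is at most $\mathcal E$. Summation by parts and $\sum_ts_t\le k$ give $\sum_t\sigma_t/\lambda_t\le\mathcal E/8$. Keeping only the first half,
$$9k+8\sum_{t\le k}s_t-\sum_{t\le k}r_t\le\mathcal E.\tag{10}$$

From the slopes of $R_0$, every price satisfies
$$pD_i(p)\le9+8D_0(p)-4\operatorname{dist}\big(D_0(p),[3/4,\,3/4+\varepsilon]\big)-\mathbf 1\{p\in[28,30]\}.\tag{11}$$
For $p\in[28,30]$, this uses $(6+12q)-(3+18q)\ge1.2$ when $q\le3/10$.

Let $Q=\sum_{t\le k}D_0(p_t)$ and $I=[3k/4,(3/4+\varepsilon)k]$. Let $n_j$ count the offers in $I_j$ during the first half. We have $\sum_{t\le k}s_t\ge\mathbb E_iQ$, and distance to an interval is convex. So (10) and (11) imply
$$4\,\mathbb E_i\operatorname{dist}(Q,I)+\sum_j\mathbb E_in_j\le\mathcal E.\tag{12}$$

*The first half must reveal $F$.* Under $F_j$ with $j\ge1$, the deadline $k$ and (11) give $16c_jk-\mathcal E\le9k+8\mathbb E_jQ$. Hence
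$$\mathbb E_jQ\ge3k/4+\varepsilon k/1100-\mathcal E/8.$$
Under $F_0$, the second half earns at most $3k+18(k-\mathbb E_0Q)$. The deadline $2k$ then gives $22.5k-\mathcal E\le30k-10\mathbb E_0Q$, so
$$\mathbb E_0Q\le3k/4+\mathcal E/10.$$

Let $U$ be the projection of $Q$ onto $I$. By (12), $\mathbb E_jU-\mathbb E_0U\ge\varepsilon k/1100-\mathcal E$. Suppose $\mathcal E\le\varepsilon k/2200$, as otherwise we are done. Since $I$ has length $\varepsilon k$, the laws of the first-half history under $F_0$ and each $F_j$ have total variation distance at least $1/2200$.

By the chain rule, their Kullback–Leibler divergence is at most $\varepsilon^2\mathbb E_0n_j$. By (12), some $j$ has $\mathbb E_0n_j\le\varepsilon\mathcal E$. Pinsker's inequality now gives $\mathcal E=\Omega(\varepsilon^{-3})=\Omega(k^{3/4})$. ∎

## 5 Related Works

Kleinberg and Leighton [2003] established the $T^{2/3}$ regret exponent for posted pricing with unlimited supply. Theorem 4.2 uses their device of hiding one slightly better price. Blum et al. [2004] used bandit algorithms to obtain multiplicative revenue guarantees, and Lemma 3.5 is a bound of that kind for the tracking method of Auer et al. [2002]. Mao et al. [2018] introduced the discounting model studied here, and Step 4 of Algorithm 1 is a batched form of their DescendUponRejection rule. Romano et al. [2021] considered a single item sold to Poisson arrivals with discounted valuations. Paes Leme et al. [2021] and Feng and Rezaeimoghadam [2026] studied a drifting valuation with unlimited supply. Estimating a mean valuation by uniform prices appears in contextual pricing [Fan et al., 2024; Tullii et al., 2024].

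For limited supply and stationary unknown demand, the ratio $1-o(1)$ is attainable [Besbes and Zeevi, 2009; Babaioff et al., 2015], with additive loss $\tilde O(k^{2/3})$ [Badanidiyuru et al., 2018]. For adversarial outcomes, Immorlica et al. [2022] obtain a ratio of order $1/\log T$ against the best fixed distribution over actions. Our benchmark may change its price in every slot. The rising floor in Algorithm 2, and the logarithmic loss in (8), come from one-way trading [El-Yaniv et al., 2001] and competitive booking limits [Ball and Queyranne, 2009; Ma et al., 2021].

The closest work is that of Balseiro et al. [2023], who allocate resources to observed i.i.d. requests over an unknown horizon. This corresponds to our deadline instances. They introduced time-varying target consumption rates, which our plans and pacing follow. When the horizon is known up to a factor $\theta$, they give a guarantee of order $1/\ln\theta$ and an impossibility bound of order $\ln\ln\theta/\ln\theta$. For pricing a single good, Theorem 4.1 shows that the latter is the true order and identifies its constant. It does so with purchase feedback alone and under arbitrary stochastic decay. We are not aware of an earlier guarantee for limited supply with unknown buyer-specific discounts.

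## 6 Conclusion

We have determined the order of the optimal asymptotic competitive ratio for posted pricing with limited supply and unknown time discounting, for all supply levels and all degrees of heterogeneity. For fixed heterogeneity and scarce supply, we have also found its leading constant. With a common discounting function, ignorance of the distribution costs only an additive term, whose optimal exponent is $3/4$. The exact ratio for buyer-specific discounts at a given finite $\theta$ remains open.
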